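# A Short Proof of the Consistency of Generalized Information Criteria on High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the theorem of Kim, Kwon and Choi (2012) that generalized information criteria are selection consistent when the errors have a finite moment of order $2k$. The proof consists of Pythagoras' theorem, one Chernoff bound and a truncation. Omitting the truncation gives their Gaussian theorem, which previously had a separate proof. Several of their regularity conditions become unnecessary, and the dimension condition $p_n/(\lambda_n\rho_n)^k\to0$ is weakened to $p_n/\lambda_n^k\to0$. A slip in the printed eigenvalue condition is also resolved.

**Keywords:** model selection consistency, generalized information criterion, high dimension, heavy tails, truncation

## 1. Introduction

A generalized information criterion (GIC) selects a regression model by adding a multiple of the model size to the residual sum of squares (Shao, 1997). For Gaussian errors, Chen and Chen (2008) and Zhang and Shen (2010) found penalties that recover the true model even when the covariates outnumber the observations. The main theorem of Kim, Kwon and Choi (2012), hereafter KKC, obtains such a result from a finite moment of the errors. A companion theorem allows exponentially many covariates when the errors are Gaussian. KKC prove the first by controlling the coefficients and residual correlations of the oracle fit, and the second by a different argument with projections.

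Kim and Jeon (2016) extended the theory to other losses. Projection arguments for subset selection have been developed by Shen et al. (2012), Zhang and Zhang (2012), Guo et al. (2020) and Zhang et al. (2026), for Gaussian, sub-Gaussian or sub-Weibull errors. These arguments rely on light tails to control exponentially many models at once. The original proof is the only one we know of KKC's finite-moment theorem, and it is our benchmark.

In this paper, we show that the projection argument suffices for both theorems. With $p$ covariates, truncate the errors at a level of order $p^{1/(2k)}$. The bounded part obeys the same Chernoff bound as Gaussian noise, with a larger variance parameter. The remainder has so little variance that its projection on the span of all $p$ covariates is negligible, so it needs no union bound. No regression coefficient is estimated, and the probabilistic part of the proof assumes nothing about the design.

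The individual tools are known. Our measure of the noise is a variant of one used by Zhang and Zhang (2012). The signal bound (2) is standard; see Proposition 1 of Pokarowski and Mielniczuk (2013). Lemma 6 has the form of the Gaussian overfitting bound of Zhang and Shen (2010), and its proof uses an auxiliary Gaussian vector as in Hsu et al. (2012). The logarithmic gain in (4) is of the kind found for Bernoulli variables by Kearns and Saul (1998). Our contribution is to combine them into a reduction of the finite-moment theorem to the Gaussian argument. Every step is proved below.

Section 2 fixes the notation and Section 3 states the theorems. Section 4 compares the proofs and treats the printed form of KKC's eigenvalue condition. Section 5 concludes, and the proofs are in the appendices.

## 2. Generalized Information Criterion

We observe
$$Y_n=\mathbf X_n\beta^*+\varepsilon,$$
where $\mathbf X_n$ is a nonrandom $n\times p_n$ matrix with columns $X_n^j$. The coordinates of $\varepsilon$ are independent and have a common law, not depending on $n$, with mean $0$ and known variance $\sigma^2>0$. The true model is $\pi_n^*=\{j:\beta_j^*\ne0\}$, and $q_n=|\pi_n^*|$.

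For $\pi\subset\{1,\dots,p_n\}$, let $\mathbf X_\pi=(X_n^j,\ j\in\pi)$, and let $\mathbf P_\pi$ be the orthogonal projection on its column space. Given $\lambda_n>0$, put
$$\mathrm{GIC}_{\lambda_n}(\pi)=\|(\mathbf I-\mathbf P_\pi)Y_n\|^2+\lambda_n|\pi|\sigma^2 .$$
The selected model $\hat\pi_{\lambda_n}$ is any minimizer over $\mathcal M^{s_n}=\{\pi:|\pi|\le s_n\}$, where $s_n$ is a positive integer. As in KKC, the true model is a candidate: $q_n\le s_n$.

## 3. Consistency of GIC on High Dimensions

The criterion is called consistent if $\Pr(\hat\pi_{\lambda_n}=\pi_n^*)\to1$. Write $\xi(\mathbf A)$ for the least eigenvalue of a symmetric matrix $\mathbf A$, and let
$$\rho_n=\min_{1\le|\pi|\le s_n}\xi(\mathbf X_\pi'\mathbf X_\pi/n).$$

### 3.1 Regularity Conditions

KKC's conditions are as follows, with positive constants $M_1,\dots,M_4$.

- A1: $\|X_n^j\|^2/n\le M_1$ for all $j$.
- A2: $\xi(\mathbf X_{\pi_n^*}'\mathbf X_{\pi_n^*}/n)\ge M_2$.
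- A3: $\rho_n\ge M_3n^{-c_1}$, where $0\le c_1<1/2$.
- A4: $|\beta_j^*|\ge M_4n^{-(1-c_2)/2}$ for all $j\in\pi_n^*$, where $2c_1<c_2\le1$.
- A5: $q_n=O(n^{c_3})$, where $0\le c_3<c_2$.

In the proof of their Theorem 2 and in their Lemma 10, KKC apply A3 to sets $\pi\cup\pi_n^*$, which may have more than $s_n$ elements. The condition they actually use is therefore the following.

- A3\*: $\xi(\mathbf X_U'\mathbf X_U/n)\ge M_3n^{-c_1}$ for every nonempty $U=\pi\cup\pi_n^*$ with $\pi\in\mathcal M^{s_n}$.

**Remark 1** *Some correction is unavoidable, because both of KKC's theorems can fail under the literal A3 (Example 2). We work with A3\*, as their proofs do. Section 4.2 also proves their main theorem under the literal A3 whenever $s_n\ge2q_n$, and shows that this threshold cannot be lowered.*

### 3.2 The Main Theorem

The next two results carry the same numbers as their counterparts in KKC. Neither needs A1, A2 or A5.

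**Theorem 2** *Assume A3\* and A4, and let $\mathrm E|\varepsilon_1|^{2k}<\infty$ for a real number $k\ge1$. Then $\mathrm{GIC}_{\lambda_n}$ is consistent whenever $\lambda_n=o(n^{c_2-c_1})$ and $p_n/\lambda_n^k\to0$.*

KKC assume that $k$ is an integer and that $p_n/(\lambda_n\rho_n)^k\to0$. Since A1 gives $\rho_n\le M_1$, their hypotheses imply ours.

**Theorem 3** *Assume A3\* and A4, let $p_n\ge2$, and let the errors be Gaussian. Then $\mathrm{GIC}_{\lambda_n}$ is consistent whenever $\lambda_n$ and $s_n\log p_n$ are both $o(n^{c_2-c_1})$ and $\lambda_n-2\log p_n-\log\log p_n\to\infty$.*

**Example 1** *Let $\rho_n\asymp n^{-c_1}$, $p_n\asymp n^\gamma$ and $\lambda_n=n^a$ with $0<a<c_2-c_1$. KKC's dimension condition is $\gamma<k(a-c_1)$, whereas Theorem 2 needs only $\gamma<ka$.*

## 4. Remarks

### 4.1 Comparison with the Original Proof

KKC's proof of Theorem 2 partitions the Gram matrix and inverts the block of the true model. It then proves one maximal inequality for the oracle coefficients and another for the residual correlations. Both rest on a bound, used without proof, for the $2k$-th moment of a weighted sum. Finally, it splits the criterion into coordinatewise terms and treats three types of coordinates. Their proof of Theorem 3 starts afresh, with three more lemmas and a theorem quoted from Zhang and Shen (2010).

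Here one deterministic inequality covers all competing models without cases (Lemma 5), and leaves a single random quantity to be bounded. The moment assumption is used once, to bound the variance of one scalar variable. Exponential moments do enter, through the Chernoff bound of Lemma 6, but that lemma is also all the probability needed for Theorem 3. Thus two short lemmas and a truncation replace five lemmas, the coordinatewise analysis and two outside results.

### 4.2 The Size of $s_n$

Under the literal A3, the true model need not be identifiable when $s_n<2q_n$.

**Example 2** *Fix integers $1\le q\le s<2q$ and let $p=2q$. For $n\ge p$, choose a design with $\mathbf X_n'\mathbf X_n/n=\mathbf I-\mathbf 1\mathbf 1'/p$. Then $\rho_n=1-s/p>0$. The columns sum to zero, so the coefficient vectors $(\mathbf 1_q',\mathbf 0_q')'$ and $(\mathbf 0_q',-\mathbf 1_q')'$ give the same law of $Y_n$. Their supports differ, so no selector is consistent for both.*

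*Yet both satisfy A1–A5 with $c_1=1/4$, $c_2=1$ and $c_3=0$. With Gaussian errors and $\lambda_n=\log n$, all the other hypotheses of KKC's Theorems 2 and 3 hold as well.*

Outside this range, KKC's main theorem is true exactly as printed.

**Theorem 4** *Assume A1, A3, A4 and $s_n\ge2q_n$, and let $\mathrm E|\varepsilon_1|^{2k}<\infty$ for some $k\ge1$. Then $\mathrm{GIC}_{\lambda_n}$ is consistent whenever $\lambda_n=o(n^{c_2-c_1})$ and $p_n/(\lambda_n\rho_n)^k\to0$.*

This supplement goes beyond what the original argument establishes. It is not used for Theorems 2 and 3.

## 5. Concluding Remarks

The proof separates the two demands on the penalty. It must be small compared with the signal lost per omitted variable, and this is the only place where Theorems 2 and 3 use the design. It must also exceed the noise fitted per misclassified variable. For every design, that noise is $O_p(\log p_n)$ with Gaussian errors and $O_p(p_n^{1/k})$ with $2k$ moments.

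## Appendix A. Proof of Theorem 2

Rescale so that $\sigma=1$, which changes only $M_4$, and drop the subscript $n$. Put $\mu=\mathbf X\beta^*$ and $\Delta=M_3M_4^2n^{c_2-c_1}$. For $\pi\ne\pi^*$, let
$$D(\pi)=\mathrm{GIC}_\lambda(\pi)-\mathrm{GIC}_\lambda(\pi^*),\qquad m_\pi=|\pi^*\setminus\pi|,\qquad d_\pi=|\pi\,\triangle\,\pi^*|,$$
where $\triangle$ denotes symmetric difference. The matrix $\mathbf Q_\pi=\mathbf P_{\pi\cup\pi^*}-\mathbf P_{\pi\cap\pi^*}$ is an orthogonal projection of rank at most $d_\pi$. We measure the noise by the seminorm
$$N(z)=\max_{\pi\ne\pi^*}\frac{\|\mathbf Q_\pi z\|}{\sqrt{d_\pi}},\qquad z\in\mathbb R^n.$$

**Lemma 5** *Under A3\* and A4, every $\pi\ne\pi^*$ in $\mathcal M^s$ satisfies*
$$D(\pi)\ge m_\pi(\Delta/2-2\lambda)+d_\pi\big(\lambda-2N(\varepsilon)^2\big).$$

**Proof.** Let $U=\pi\cup\pi^*$. Since $\mathbf P_U\mu=\mathbf P_{\pi^*}\mu=\mu$, Pythagoras' theorem gives
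$$D(\pi)=\|(\mathbf I-\mathbf P_\pi)\mu+(\mathbf P_U-\mathbf P_\pi)\varepsilon\|^2-\|(\mathbf P_U-\mathbf P_{\pi^*})\varepsilon\|^2+\lambda(|\pi|-q).\tag{1}$$
The ranges of both projections applied to $\varepsilon$ lie in the range of $\mathbf Q_\pi$. Hence each of the two noise vectors has squared norm at most $d_\pi N(\varepsilon)^2$.

Next, $(\mathbf I-\mathbf P_\pi)\mu=\mathbf Xb$ for a vector $b$ that is supported on $U$ and agrees with $\beta^*$ on $\pi^*\setminus\pi$. By A3\* and A4,
$$\|(\mathbf I-\mathbf P_\pi)\mu\|^2\ge M_3n^{1-c_1}\|b\|^2\ge m_\pi\Delta.\tag{2}$$
Now use $\|y+z\|^2\ge\|y\|^2/2-\|z\|^2$ and $|\pi|-q=d_\pi-2m_\pi$ in (1). ■

**Lemma 6** *Let $v>0$, and let $\eta\in\mathbb R^n$ have independent coordinates with $\mathrm Ee^{t\eta_i}\le e^{vt^2/2}$ for all real $t$. Then, for $x>1$,*
$$\Pr\big(N(\eta)^2\ge vx\big)\le\exp\big(p\sqrt x\,e^{(1-x)/2}\big)-1.\tag{3}$$
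*In particular, $N(\eta)^2=O_p(v\log(2p))$.*

**Proof.** By scaling, take $v=1$. Let $\theta=1-1/x$, and let $g$ be a standard Gaussian vector independent of $\eta$. Integrating the second expression below first over $g$, or first over $\eta$, gives
$$\mathrm Ee^{\theta\|\mathbf Q_\pi\eta\|^2/2}=\mathrm Ee^{\sqrt\theta\,g'\mathbf Q_\pi\eta}\le\mathrm Ee^{\theta\|\mathbf Q_\pi g\|^2/2}=x^{\operatorname{rank}(\mathbf Q_\pi)/2}\le x^{d_\pi/2}.$$
By Markov's inequality, $\Pr(\|\mathbf Q_\pi\eta\|^2\ge xd_\pi)\le\alpha^{d_\pi}$, where $\alpha=\sqrt x\,e^{(1-x)/2}$. Exactly $\binom pd$ sets have $d_\pi=d$, so these bounds sum to $(1+\alpha)^p-1\le e^{p\alpha}-1$. This is (3).

For the last claim, take $x=4K\log(2p)$ with $K\ge1$. Since $\alpha\le2e^{-x/4}$, we get $p\alpha\le2^{1-K}$, which tends to $0$ as $K\to\infty$, uniformly in $n$. ■

**Proof of Theorem 2.** Let $\tau=(2p)^{1/(2k)}>1$. Write $\varepsilon=\eta+\zeta$, where $\eta_i$ and $\zeta_i$ are the centered versions of $\varepsilon_iI(|\varepsilon_i|\le\tau)$ and $\varepsilon_iI(|\varepsilon_i|>\tau)$.

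Let $\mathbf P$ be the projection on the span of all $p$ columns. Then $N(\zeta)\le\|\mathbf P\zeta\|$, and
$$\mathrm E\|\mathbf P\zeta\|^2=\operatorname{rank}(\mathbf P)\,\mathrm E\zeta_1^2\le p\,\tau^{2-2k}\,\mathrm E|\varepsilon_1|^{2k}=O(\tau^2).$$

The bounded part satisfies $|\eta_i|\le2\tau$ and $\mathrm E\eta_i^2\le1$. Taylor's theorem and the inequality $2\tau|t|\le\log\tau+\tau^2t^2/\log\tau$ give
$$\mathrm Ee^{t\eta_i}\le1+\frac{t^2}2e^{2\tau|t|}\le\Big(1+\frac{\tau t^2}2\Big)e^{\tau^2t^2/\log\tau}\le e^{vt^2/2},\qquad v=\frac{3\tau^2}{\log\tau},\tag{4}$$
where the last step uses $\log\tau\le\tau$. Since $v\log(2p)=6k\tau^2$, Lemma 6 yields $N(\eta)^2=O_p(\tau^2)$. By the triangle inequality, for every design,
$$N(\varepsilon)^2=O_p(p^{1/k}).\tag{5}$$

By hypothesis, $p^{1/k}=o(\lambda)$ and $\lambda=o(\Delta)$. So, with probability tending to one, $2N(\varepsilon)^2<\lambda\le\Delta/4$. On this event, Lemma 5 gives $D(\pi)>0$ for every $\pi\ne\pi^*$ in $\mathcal M^s$. ■

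## Appendix B. Proof of Theorem 3

Lemma 6 applies to $\varepsilon$ itself with $v=1$, so $N(\varepsilon)^2=O_p(\log p)$. Since $d_\pi\le2s$, Lemma 5 gives, for large $n$ and simultaneously for all candidates with $m_\pi\ge1$,
$$D(\pi)\ge\Delta/2-2\lambda-4sN(\varepsilon)^2=\Delta\big(1/2-o_p(1)\big).$$

If $m_\pi=0$, the first term of (1) vanishes and $D(\pi)\ge d_\pi(\lambda-N(\varepsilon)^2)$. By (3) with $x=\lambda$, it suffices to check that $\lambda-\log\lambda-2\log p\to\infty$. Write $\lambda=2\log p+\log\log p+h$, where $h\to\infty$. For large $n$ we have $\lambda>1$ and $\lambda/\log p\le3+2h$. Therefore
$$\lambda-\log\lambda-2\log p=h-\log(\lambda/\log p)\ge h-\log(3+2h)\to\infty.\qquad■$$

## Appendix C. Proof of Theorem 4

By (5), $N(\varepsilon)^2=o_p(\lambda\rho)$, and by A1, $\rho\le M_1$. Fix $\pi\ne\pi^*$ in $\mathcal M^s$, and put $U=\pi\cup\pi^*$, $u=|U|$ and $\mathbf G=\mathbf X_U'\mathbf X_U/n$.

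If $\xi(\mathbf G)\ge\rho/2$, the proof of Lemma 5 applies with $\Delta/2$ in place of $\Delta$. Once $\lambda\le\Delta/8$, it gives
$$D(\pi)\ge d_\pi\big(\lambda-2N(\varepsilon)^2\big).\tag{6}$$

If $\xi(\mathbf G)<\rho/2$, then $u>s\ge1$. Let $w$ be a unit eigenvector for $\xi(\mathbf G)$, and let $w_S$ be $w$ set to zero outside a uniformly random $s$-element subset $S$ of $U$. A given index lies in $S$ with probability $s/u$, and a given pair with probability $\kappa s/u$, where $\kappa=(s-1)/(u-1)$. Averaging the inequality $\rho\|w_S\|^2\le w_S'\mathbf Gw_S$ and dividing by $s/u$ gives
$$\rho\le\kappa\,w'\mathbf Gw+(1-\kappa)\sum_jG_{jj}w_j^2\le\frac\rho2+M_1\frac{u-s}{u-1}.$$
Here $u-s\le|\pi|-q$, because $u\le|\pi|+q$ and $s\ge2q$. Also $u-1\ge u/2\ge d_\pi/2$. Hence $|\pi|-q\ge\rho d_\pi/(4M_1)$. Dropping the first term of (1), we obtain
$$D(\pi)\ge d_\pi\Big(\frac{\lambda\rho}{4M_1}-N(\varepsilon)^2\Big).\tag{7}$$

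The factors multiplying $d_\pi$ in (6) and (7) do not depend on $\pi$, and both are positive with probability tending to one. ■

## References

J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

Y. Guo, Z. Zhu, and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, pages 311–319, 1998.

Y. Kim and J.-J. Jeon. Consistent model selection criteria for quadratically supported risks. *The Annals of Statistics*, 44:2467–2496, 2016.

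Y. Kim, S. Kwon, and H. Choi. Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research*, 13:1037–1057, 2012.

P. Pokarowski and J. Mielniczuk. Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection. arXiv:1310.6062, 2013.

J. Shao. An asymptotic theory for linear model selection. *Statistica Sinica*, 7:221–264, 1997.

X. Shen, W. Pan, and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association*, 107:223–232, 2012.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

Y. Zhang and X. Shen. Model selection procedure for high-dimensional data. *Statistical Analysis and Data Mining*, 3:350–358, 2010.

Y. Zhang, W. Liu, and Y. Yang. A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618, 2026.
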